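# Expressibility of gapped spin chains: depth three or no constant depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walsh complexity constrains additive neural quantum states only until their activations saturate. We determine what saturated networks can represent among all translation-invariant gapped ground states of qubit chains. Each such state, together with the computational basis, defines a compact group $G$. If $G$ is solvable, a $\tanh$ network of depth three (two hidden layers) and quasi-polynomial size reproduces the wavefunction, phases included, with error below every inverse polynomial. Depth two fails unless the state is a product state. If $G$ is not solvable, reaching even an overlap $N^{-c}$ is $NC^1$-hard. In that case constant depth and quasi-polynomial size suffice if and only if $NC^1$ has constant-depth threshold circuits of quasi-polynomial size. Rotated cluster states realize both cases with identical entanglement and identical Walsh complexity.

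---

Neural quantum states (NQS) [1] usually have only a few layers, and it is not known which physical states this excludes. Wang [2] showed that shallow additive networks with tame activations cannot approximate a simple dimer state with flat Walsh spectrum. The same state has a depth-3 network once $\tanh$ saturates. Wang related the saturated regime to constant-depth threshold circuits and stressed how difficult it is to identify a state outside it. The later Walshness bounds [3] track the growth of polynomial degree, which saturation also escapes. Two questions remain. Is the success at depth 3 an accident of the dimer? Which ground states still need depth after saturation?

Earlier constructions give partial answers. Matrix product states (MPS) have networks of depth $O(\log N)$ [4]. Born probabilities of a chain have networks of depth $O(\log\log N)$ if conditional correlations decay exponentially [5], as they do for MPS obeying a purity condition [6]. In two dimensions there are states whose amplitudes are hard at any depth [7].

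We answer both questions for translation-invariant gapped chains, with no assumption on bond dimension or conditional correlations. The deciding quantity is the group of rotations that measurement outcomes apply to the quantum information surviving on a bond.

Solvability is familiar as a dividing line for finite automata, through Barrington's theorem [8] and its application to transformers [9]. It also underlies the $NC^1$-hardness of an interactive measurement task on cluster states [10]. For finite bond dimension, the surviving subspaces and an associated minimal group were studied in the theory of quantum trajectories [11,12]. Our contribution is to extract such a group from an arbitrary gapped chain, and to show that it controls approximation in norm, where a network may err on any set of configurations of small Born weight.

***Two examples and the holonomy group—***
Let $\omega$ be a translation-invariant ground state of a finite-range Hamiltonian on the infinite qubit chain. We call it *gapped* if its GNS Hamiltonian has a nondegenerate ground state and a spectral gap. The gap enters only through Theorem 4.6 and Corollary 4.7 of Ref. [13]. They state that $\omega$ has a Schmidt decomposition across every cut, and that

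$$\big\|\omega_{(-\infty,0]\cup(b,\infty)}-\omega_{(-\infty,0]}\otimes\omega_{(b,\infty)}\big\|\le Ce^{-cb}.\tag{1}$$

Constants $C,c>0$ may depend on $\omega$ and change from line to line.

The Schmidt bases put $\omega$ in canonical MPS form on a bond space $\mathcal K$, which is generally infinite dimensional. Let $\rho>0$ be the diagonal matrix of Schmidt weights. There are operators $A^{\pm1}$ with $\sum_sA^{s\dagger}A^s=1$ and $\sum_sA^s\rho A^{s\dagger}=\rho$ such that

$$|\omega\rangle=\sum_{w\in\{\pm1\}^n}\sum_{j,k}(M_w)_{kj}\,|L_j\rangle|w\rangle|R_k\rangle,\qquad M_w=A_w\rho^{1/2},\quad A_w=A^{w_n}\cdots A^{w_1}.\tag{2}$$

Measuring every spin produces a stationary sequence $\sigma$ with law $\mu(w)=\|M_w\|_2^2$.

Appendix A shows that, conditioned on the past $\sigma_{\le n}$, the bond at $n$ is maximally mixed on a subspace of a fixed *finite* dimension $r$. Choose stationary orthonormal frames $z_n:\mathbb C^r\to\mathcal K$ for these subspaces. Further outcomes transport the frames isometrically:

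$$A_uz_0=\sqrt{\mu(u|\sigma_{\le0})}\;z_n\,g_{0,n},\qquad u=\sigma_{(0,n]},\quad g_{0,n}\in U(r).\tag{3}$$

Zimmer's theorem on compact cocycles over an ergodic transformation [14] gives a measurable change of frames after which all $g_{0,n}$ lie in a closed subgroup $G\subseteq U(r)$, and the map $(\sigma,a)\mapsto(\text{shifted }\sigma,\ g_{0,1}a)$ is ergodic for $\mu\times\mathrm{Haar}_G$. The subgroup is unique up to conjugacy. We call it the **holonomy group**. The arbitrary overall phase of $A^s$ does not affect its solvability.

The first example is an MPS obeying the purity condition of Ref. [6]. It has $r=1$, so $G$ is abelian.

The second is the rotated cluster state on a ring,

$$|\psi_\theta\rangle=(\mathsf HR_\theta)^{\otimes N}\prod_iCZ_{i,i+1}|+\rangle^{\otimes N},\qquad R_\theta=\mathrm{diag}(1,e^{i\theta}),\tag{4}$$

where $\mathsf H$ is the Hadamard gate. It is the unique ground state of the commuting Hamiltonian $-\sum_iX_{i-1}(\cos\theta\,Z_i-\sin\theta\,Y_i)X_{i+1}$. Its entanglement does not depend on $\theta$. All its $X$-basis amplitudes have modulus $2^{-N/2}$, so its Walsh complexity is always $2^{N/2}$. Yet $G$ is solvable exactly when $\theta\in\frac\pi2\mathbb Z$ (Appendix F).

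***Expressibility in the saturated regime—***
We call a quantity *negligible* if it decays faster than every power of $N$, and *quasi-polynomial* if it is at most $\exp(\mathrm{polylog}\,N)$.

A *finite section* of $\omega$ is a sequence of $N$-qubit states $\Psi_N$ that agree with $\omega$, up to negligible trace distance, on an interval containing all but $\mathrm{polylog}\,N$ qubits. We call the remaining qubits the edge. Injective MPS on rings are finite sections, as are finite-chain ground states whose boundary effects decay exponentially.

Every $\omega$ has finite sections, obtained by truncating each bond index in Eq. (2) to $\lceil\log^2N\rceil$ qubits. The discarded weight is negligible because Eq. (1) puts $\rho\otimes\rho$ within $Ce^{-cb}$ of an operator of rank $2^b$.

We use the additive feed-forward model of Ref. [2]. A network $f$ of depth $D$ has $D-1$ hidden layers of real $\tanh$ neurons and a complex affine readout. It has *size* at most $S\ge N$ if it has at most $S$ neurons, all parameters have modulus at most $S$, and $\|f\|_2\ge2^{-S}$. The last condition fixes the scale of the readout. The overlap of $f$ with $\Psi_N$ is $|\langle f,\Psi_N\rangle|/\|f\|_2$.

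All circuit classes are nonuniform. $NC^1$ consists of Boolean formulas of logarithmic depth. $TC^0$ and $qTC^0$ consist of constant-depth threshold circuits of polynomial and quasi-polynomial size, respectively. The main result is the following (see the Appendices for the proof).

**Theorem (depth classification).** *Let $\omega$ be a translation-invariant gapped ground state that is not a product state. Let $G$ be its holonomy group and $\Psi_N$ any finite section. There is $c>0$ such that the following hold for large $N$.*

*(a) Every depth-2 network with overlap at least $N^{-c}$ has size $\exp(\Omega(\sqrt N))$.*

*(b) If $G$ is solvable, a depth-3 network of quasi-polynomial size lies within negligible distance of $\Psi_N$.*

*(c) If $G$ is not solvable, a network of depth $D$ and size $S$ with overlap at least $N^{-c}$ yields threshold circuits of depth $O(D)$ and size $\mathrm{poly}(S)$ for all Boolean formulas of depth at most $c\log N$.*

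*(d) If $NC^1\subseteq qTC^0$, then (b) holds for every $G$, with 3 replaced by a constant.*

**Corollary.** *Unless $NC^1\subseteq qTC^0$, the least constant depth at which quasi-polynomial networks approximate $\Psi_N$ is exactly three for solvable $G$, and there is no such depth for nonsolvable $G$. Unless $TC^0=NC^1$, no family of constant-depth, polynomial-size networks maintains overlap $N^{-c}$ with $\psi_{\pi/4}$.*

The impossibility statements in the Corollary are conditional. Part (d) shows that the assumption in the first one cannot be weakened. Part (c) uses only that threshold circuits can evaluate the network accurately, so it also applies to ReLU networks, transformers and restricted Boltzmann machines whenever they have this property.

***Normal form and threshold behavior—***
Both directions start from one formula. Cut the chain into an edge configuration $e$ and blocks $v_0,\dots,v_m$ of length $\ell=\mathrm{polylog}\,N$. Up to negligible error in norm,

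$$\Psi_N(e,v_0,\dots,v_m)=\sqrt{P(v_0,\dots,v_m)}\;\mathrm{Tr}\big[K(e,v_0,v_m)\,g(v_m,v_{m-1})\cdots g(v_1,v_0)\big].\tag{5}$$

Here $P=\mu(v_0)\prod_j\mu(v_j|v_{j-1})$, every $g(u,v)$ lies in $G$, and the $r\times r$ matrices $K$ satisfy $\sum_e\|K(e,v_0,v_m)\|_2^2\le r$. Thus the wavefunction is a Jastrow factor times one matrix element of a product in $G$. The matrix dimension $r$ does not grow with $N$.

When $G$ is solvable, the product reduces to modular counting and sums of angles. The Beigel–Tarui theorem [15] compresses these into a single integer polynomial of low degree. One hidden layer forms its monomials, and a second converts its value into the amplitude. This is the structure of the dimer network in Ref. [2].

When $G$ is not solvable, we hide a computation in a typical measurement record. The usual randomization of group products [16] needs uniformly distributed factors, which the Born rule does not supply. We use recurrence instead. The accumulated rotation returns many times to nearly the same value, and at these times local edits act as fixed group elements. Rare edits at random return times run a Barrington program while barely changing the distribution of the record. A network correlated with Eq. (5) then reveals the output of the program.

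***Discussion—***
The depth-3 threshold found for the dimer is shared, at quasi-polynomial size, by every gapped chain with solvable holonomy. Long-range conditional correlations are therefore not themselves an obstruction. Every $\psi_\theta$ carries one qubit through an arbitrarily long measured region, and the cases differ only in the group acting on that qubit.

The classification depends on the basis and concerns representability rather than training. We do not know whether polynomial size suffices in part (b). It is also open how to decide the solvability of $G$ directly from the Hamiltonian.

## Appendix A. Lemma: Finite rank after measurement

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. We use Uhlmann's theorem in the following form. If two unit vectors have reduced states within trace norm $\epsilon$ on a common factor, then a contraction on the complementary factor maps the first to within $\sqrt\epsilon$ of the second.

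By Eq. (1), $\mu$ is mixing and hence ergodic. Equation (1) also shows that powers of the channel $X\mapsto\sum_sA^sXA^{s\dagger}$ send $\rho^{1/2}Y\rho^{1/2}$ to $\mathrm{Tr}(Y\rho)\rho$ in the limit, for bounded $Y$. Such operators are dense in the trace class, so $\rho$ is the only invariant state.

**Lemma A.** *Let $\rho_L=M_wM_w^\dagger/\mu(w)$, where $w=\sigma_{(-L,0]}$.*

1. *Almost surely $\rho_L\to\varrho_0=\Pi_0/r$ in trace norm, where $\Pi_0$ is a projector of constant finite rank $r$. Moreover $\Pi_0A_u^\dagger A_u\Pi_0=\mu(u|\sigma_{\le0})\Pi_0$ for every word $u$, and Eq. (3) holds.*
2. *No proper nonzero subspace of $\mathrm{ran}\,\Pi_0$ is both a function of the past and carried to its translate by $A^{\sigma_1}$.*
3. *Define $\tau(\ell)^2=\sum_{|w|=\ell}\min_{\mathrm{rank}X\le r}\|M_w-X\|_2^2$. Then $\tau(\ell)\le C\exp(-c\ell^\beta)$ for some $\beta\in(0,1)$.*

*Proof. (1) and (2).* The sequence $\rho_L$ is a martingale, so its matrix elements converge. The limit $\varrho_0$ is positive, has trace at most one, and has mean $\rho$. Its trace is therefore one, and the convergence holds in trace norm. Passing to the limit in the conditional probabilities gives

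$$p_u:=\mu(u|\sigma_{\le0})=\mathrm{Tr}A_u\varrho_0A_u^\dagger,\qquad\varrho_n=A_u\varrho_0A_u^\dagger/p_u .$$

Following Ref. [11], consider $T_u=\varrho_0^{1/2}A_u^\dagger A_u\varrho_0^{1/2}/p_u$. Its conditional mean is $\varrho_0$, and it has the same nonzero spectrum as $\varrho_n$. Stationarity gives

$$\mathbb E\|T_u-\varrho_0\|_2^2=\mathbb E\,\mathrm{Tr}\varrho_n^2-\mathbb E\,\mathrm{Tr}\varrho_0^2=0.$$

Hence $A_u/\sqrt{p_u}$ is isometric on the support of $\varrho_0$.

Let $\varrho_0'$ be the normalized projector onto a finite-dimensional subspace of this support with the two properties in (2). Then

$$\mathbb E\big[\varrho'_0\,\mathbf 1\{\sigma_{(-L,0]}=w\}\big]=A_w(\mathbb E\varrho'_0)A_w^\dagger.$$

Summing over $w$ shows that $\mathbb E\varrho_0'$ is invariant, so it equals $\rho$. Consequently $\mathbb E[\varrho_0'|\sigma_{(-L,0]}]=\rho_L$ for every $L$, and $\varrho'_0=\varrho_0$. This applies in particular to the top eigenspace of $\varrho_0$, whose dimension is constant by ergodicity. Claims (1) and (2) follow.

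*(3).* The number $\tau(\ell)^2$ is the expected weight of $\rho_\ell$ outside its top $r$ eigenvalues, so $\tau(\ell)\to0$. Also $\tau$ is nonincreasing, since $M_{ws}=A^sM_w$. We obtain a rate from exterior powers, as in Refs. [12,17], together with a gluing operation that is independent of the bond dimension.

Fix $\ell$. By Eq. (1) and Uhlmann's theorem, there are operators $V_b$, indexed by words of length $\ell$, such that

$$\sum_b\|M_b-\rho^{1/2}V_b\rho^{1/2}\|_2^2\le Ce^{-c\ell},\qquad\sum_b|\langle\xi|V_b|\xi'\rangle|^2\le1\tag{A1}$$

for all unit vectors $\xi,\xi'$. For families of operators indexed by words, define

$$\|X\|_2^2=\sum_w\|X_w\|_2^2,\qquad(X*Y)_{ubv}=X_vV_bY_u.$$

Equation (A1) gives $\|X*Y\|_2\le\|X\|_2\|Y\|_2$.

The left Schmidt bases provide operators $B^s$ with $\rho^{1/2}B^s=A^s\rho^{1/2}$ and $\sum_sB^sB^{s\dagger}=1$. Since $M_{ubv}=A_vM_bB_u$, the family $M^{(n)}=(M_w)_{|w|=n}$ satisfies

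$$\|M^{(n+\ell+n')}-M^{(n)}*M^{(n')}\|_2\le Ce^{-c\ell}.\tag{A2}$$

Write $M=M^{(\ell)}=X+Y$, where every $X_w$ has rank at most $r$ and $\|Y\|_2=\tau=\tau(\ell)$. The family $Z=X*M+Y*X$ has ranks at most $2r$. It is within $\tau^2$ of $M*M$, and within $\tau$ of the family $X*M$, whose ranks are at most $r$.

Put $k=r+1$ and let $s_1\ge s_2\ge\cdots$ denote singular values. Define

$$\Phi(Z)=\sum_w\|{\wedge^k}Z_w\|^{2/k}=\sum_w\big(s_1(Z_w)\cdots s_k(Z_w)\big)^{2/k}.$$

Hölder's inequality gives $\Phi(Z)\le\|Z\|_2^{2r/k}\tau^{2/k}\le C\tau^{2/k}$.

For any families $Z,Z'$ of ranks at most $2r$,

$$\Phi(Z*Z')\le4r^2\,\Phi(Z)\Phi(Z').$$

Indeed, in $Z_vV_bZ'_u$ we may compress $V_b$ to a block $\bar V_b$ of size at most $2r\times2r$. Then $\sum_b\|{\wedge^k}\bar V_b\|^{2/k}\le\sum_b\|\bar V_b\|_2^2\le4r^2$ by Eq. (A1).

It follows that $\Phi(Z^{*2k})\le C\tau^4$. The squared distance of $Z^{*2k}$ from families of rank $r$ is at most $r\sum_ws_k^2\le r\,\Phi(Z^{*2k})$. Combining this with Eq. (A2),

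$$\tau(8k\ell)\le C\tau(\ell)^2+Ce^{-c\ell}.$$

Starting from a large $\ell_0$, induction gives $\tau((8k)^j\ell_0)\le2^{-2^j}/(2C)$. Monotonicity then proves (3). $\square$

## Appendix B. Lemma: A group-valued normal form

For operators on $\mathbb C^r$ or $\mathcal K$, put $|X|=\|X\|_2/\sqrt r$, so that frames have norm one. For maps $\mathbb C^r\to\mathcal K$, put $d(X,Y)=\min_{h\in G}|Xh-Y|$.

**Lemma B.**

1. *The frames defining $G$ can be chosen as functions of the past, and $G$ acts irreducibly on $\mathbb C^r$.*
2. *Let $v=\sigma_{(-\ell,0]}$ and $\tau=\tau(\ell)$. There are frames $x_v$ and a $G$-valued function $h_0$ of the past with $\mathbb E|z_0h_0-x_v|^2=O(\tau^2)$. Uniformly in $n$,*
$$\mathbb E\sum_{|u|=n}\Big(\sqrt{\mu(u|\sigma_{\le0})}-\sqrt{\mu(u|v)}\Big)^2=O(\tau^2).\tag{B1}$$
3. *There are $g(u,v)\in G$, for $|u|=|v|=\ell$, such that*
$$\sum_{u,v}\mu(v)\big|A_ux_v-\sqrt{\mu(u|v)}\,x_ug(u,v)\big|^2=O(\tau^2),\tag{B2}$$
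$$\mathbb E\big|g(\sigma_{(0,\ell]},\sigma_{(-\ell,0]})-h_\ell^{-1}g_{0,\ell}h_0\big|^2=O(\tau^2).\tag{B3}$$
4. *Equation (5) holds with $\ell=\lceil(\log N)^{2/\beta}\rceil$ and $m$ even. The law $P$ is negligibly far from $\mu$ in total variation.*

*Proof. (1).* Start with past-measurable frames $z'_n$, with rotations $g'$, and write Zimmer's frames as $z'_nU_n$. Then $U_0G=g'_{-n,0}U_{-n}G$. As $n\to\infty$, $U_{-n}$ is approximated in $L^2$ by a function of $\sigma_{[-2n,0]}$. Left multiplication is isometric on $U(r)/G$, so the coset $U_0G$ is past-measurable. Taking a Borel representative changes the frames by elements of $G$, which preserves ergodicity. Irreducibility now follows from Lemma A(2).

*(2).* We first prove a regularity estimate of Livšic type (compare Ref. [18]). For all pasts $\alpha,\alpha'$ in a set of full measure,

$$d\big(z(\alpha),z(\alpha')\big)\le3\,|\Pi(\alpha)-\Pi(\alpha')|.\tag{B4}$$

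Choose frames $y_u$, $|u|=n$, with $\mathbb E|z_0-y_{\sigma_{(-n,0]}}|^2\to0$. Consider the families

$$F_\alpha=\big(A_uz(\alpha)\big)_u,\qquad Y_\alpha=\big(\sqrt{\mu(u|\alpha)}\,y_u\big)_u,$$

with the pseudometric $\mathsf D(X,Y)^2=\sum_ud(X_u,Y_u)^2$. By Eq. (3), $\mathsf D(F_\alpha,Y_\alpha)\to0$ in $L^2$, and hence almost surely along a subsequence.

Let $U\in U(r)$ minimize $\delta=|z(\alpha)U-z(\alpha')|$. In terms of principal angles, $\delta\le|\Pi(\alpha)-\Pi(\alpha')|$ because $1-\cos\vartheta\le\sin^2\vartheta$. The identity

$$\sum_u|A_uz(\alpha)U-A_uz(\alpha')|^2=\delta^2$$

bounds both $\mathsf D(F_\alpha U,F_{\alpha'})$ and $\mathsf D(Y_\alpha,Y_{\alpha'})$ by $\delta$. Transport is isometric, so $\mathsf D(F_\alpha,F_\alpha U)=\min_{h\in G}|h-U|$. The triangle inequality and the limit in $n$ give $\min_h|h-U|\le2\delta$. This proves Eq. (B4).

Let $\Pi_v$ project onto the top $r$ eigenvectors of $\rho_\ell$. Then $\mathbb E|\Pi_0-\Pi_v|^2=2\tau^2$. For each $v$, choose a past $\alpha_v$ ending in $v$, in the full-measure set, for which $|\Pi(\alpha_v)-\Pi_v|^2$ is at most its conditional mean. Set $x_v=z(\alpha_v)$. Equation (B4) gives $\mathbb E\,d(z_0,x_v)^2=O(\tau^2)$, which defines $h_0$. For words of probability zero, all choices are arbitrary.

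It follows that the laws $\mu(u|\sigma_{\le0})$ and $|A_ux_v|^2$ have mean squared Hellinger distance $O(\tau^2)$. By convexity, the same holds with $\mu(u|v)$ in place of the first law. This proves Eq. (B1).

*(3).* Write $g_*=h_\ell^{-1}g_{0,\ell}h_0$ and $p_u=\mu(u|\sigma_{\le0})$. In the norm $(\mathbb E\sum_u|\cdot|^2)^{1/2}$, part (2) gives, with errors $O(\tau)$,

$$A_ux_v\approx A_uz_0h_0=\sqrt{p_u}\,z_\ell h_\ell\,g_*\approx\sqrt{\mu(u|v)}\,x_u\,g_*.$$

Let $g(u,v)$ minimize the corresponding summand of Eq. (B2). It does at least as well as $g_*$, which proves Eq. (B2). Subtracting the two approximations and using Eq. (B1) proves Eq. (B3).

*(4).* Move any leftover sites into the edge. Replacing $M_{v_0}$ by $x_{v_0}x_{v_0}^\dagger M_{v_0}$ has squared error $\mathbb E|(1-x_vx_v^\dagger)z_0|^2=O(\tau^2)$.

Now apply Eq. (B2) successively to $v_1,\dots,v_m$. Each step costs $O(\tau)$, because the later factors preserve the summed norm and the one-block marginal of $P$ is $\mu$. With $g_w$ the product in Eq. (5), we obtain

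$$\sum_w\big\|M_w-\sqrt{P(w)}\,x_{v_m}g_w\,y_{v_0}\big\|_2^2=O(m^2\tau^2),\qquad y_v=\frac{x_v^\dagger M_v}{\sqrt{\mu(v)}},\quad\|y_v\|_2\le1.$$

This is negligible by Lemma A(3).

By Uhlmann's theorem, $\Psi_N(e,w)$ is negligibly far from $\mathrm{Tr}(E_eM_w)$, for operators satisfying $\sum_e|\mathrm{Tr}(E_eX)|^2\le\|X\|_2^2$. Set $K=y_{v_0}E_ex_{v_m}$. Applying this inequality to each matrix element gives $\sum_e\|K\|_2^2\le r$. Finally, Eq. (B1), applied block by block, bounds the distance between $P$ and $\mu$ by $O(m\tau)$. $\square$

## Appendix C. Theorem: Parts (a), (b) and (d)

*Proof of (a).* We use polynomial approximation, as in the entanglement bound of Ref. [19]. All preactivations lie in $[-(N+1)S,(N+1)S]$. Since $\tanh$ is bounded and analytic in a strip, a polynomial of degree $\mathrm{poly}(S)$ approximates it there to within $2^{-3S}$. A polynomial of degree $k$ in an affine form has Schmidt rank at most $k+1$ across every bipartition. Hence $f/\|f\|_2$ is negligibly far from a vector of Schmidt rank $\mathrm{poly}(S)$.

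Take $n=\lfloor\sqrt N/2\rfloor$ bulk sites with spacing $\lfloor\sqrt N\rfloor$. By Eq. (1), their reduced state is negligibly far from $\omega_1^{\otimes n}$, where $\omega_1$ is the one-site density matrix. Since $\omega$ is not a product state, $\|\omega_1\|<1$. The squared overlap is at most $\mathrm{poly}(S)\|\omega_1\|^n$ plus a negligible term. $\square$

*Proof of (b).* We use two results about $ACC^0$ circuits, which have constant depth and AND, OR, NOT and fixed-modulus counting gates.

- Products in a fixed finite solvable group have polynomial-size $ACC^0$ circuits [8].
- A symmetric Boolean function of quasi-polynomially many $ACC^0$ circuits of quasi-polynomial size is a function of one integer polynomial in the input bits. This polynomial has polylogarithmic degree and quasi-polynomial coefficients [15].

Since $G$ is a solvable compact Lie group, its identity component $G^0$ is a torus and $G/G^0$ is finite and solvable. Fix coset representatives, including the identity. Write $g_j=g(v_j,v_{j-1})$, and let $a_j$ represent the coset of $g_j\cdots g_1$, with $a_0=1$. Then

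$$g_m\cdots g_1=a_m\prod_{j}\big(a_j^{-1}g_ja_{j-1}\big),\qquad a_j^{-1}g_ja_{j-1}\in G^0.$$

Each $g_j$ depends on $2\ell$ spins. Therefore each $a_j$, and any Boolean function of $(a_{j-1},v_j,v_{j-1})$, has a quasi-polynomial $ACC^0$ circuit.

Put $\kappa=4^{-\ell}$. Round the torus angles of each factor to multiples of $\kappa$, at total cost $O(m\kappa)$. Replace each factor $q$ of $P$ by $\max(q,\kappa)$, and round its logarithm upward to a multiple of $\kappa$. The resulting weight $P'\ge P$ satisfies

$$\sum\big(\sqrt{P'}-\sqrt P\big)^2\le\sum P'-1\le\big[e^\kappa(1+2^{-\ell})\big]^{m+1}-1,$$

which is negligible.

The rounded amplitude is determined by $e,v_0,v_m,a_m$ and $1+\dim G$ integer sums of quasi-polynomial magnitude. These data comprise polylogarithmically many bits. Writing the summands in unary shows that each bit is a symmetric function of $ACC^0$ circuits, so it is determined by a polynomial as above.

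Combine these polynomials as digits in a sufficiently large quasi-polynomial base. The result is a single integer polynomial $p$ in the bits $(1-\sigma_i)/2$. It has polylogarithmic degree, and its coefficients and values are bounded by a quasi-polynomial $R$. The rounded amplitude is a bounded function $F$ of $p$:

$$F(p)=F(-R)+\sum_{k=-R+1}^{R}\big[F(k)-F(k-1)\big]\,\Theta\big(p-k+\tfrac12\big),$$

where $\Theta$ is the step function.

The first hidden layer computes the monomials of $p$, each of which is one threshold gate. The second computes the displayed steps. All thresholds have margin $\frac12$. Replacing $\Theta(t)$ by $(1+\tanh\Lambda t)/2$, with $\Lambda$ quasi-polynomial and large enough, changes every amplitude by at most $2^{-N}$. $\square$

*Proof of (d).* Multiply the $g_j$ along a balanced binary tree, keeping $\lceil\log^2N\rceil$ bits per entry. The error is negligible. Each output bit has a Boolean formula of polylogarithmic depth, and hence of quasi-polynomial size. The same is true of the bits of the integer $\kappa^{-1}\log P'$.

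If $NC^1\subseteq qTC^0$, padding gives constant-depth threshold circuits of quasi-polynomial size for these bits. Pack them, together with $e,v_0,v_m$, into one integer, and finish as in (b). $\square$

## Appendix D. Lemmas: Programs and rich blocks

Assume from now on that $G$ is not solvable. Descending chains of closed subgroups of a compact Lie group terminate. The closed derived series of $G$ therefore stabilizes, after some number $q$ of steps, at a normal subgroup $H\ne1$ with $\overline{[H,H]}=H$.

A *program* over $t_1,\dots,t_k\in G$ is a sequence of instructions. Each consists of a letter $t_j^{\pm1}$ and a test, which is either a literal of the input $x$ or the constant true. The value of the program is the product of the letters whose tests hold, with later letters on the left. The following version of Barrington's construction [8] tolerates imprecise generators.

**Lemma D1.** *There are $\delta_0,c_1,C>0$ with the following property. Suppose every element of $H$ is within $3\delta_0$ of some $t_j$. Let $\Gamma$ be an $r\times r$ matrix and $\varphi$ a formula of depth $n$. Then there are $\lambda\in H$ and a program of length at most $C^{n+1}$ with value exactly $\lambda^{\varphi(x)}$, such that $\|\Gamma\lambda^{-1}-\Gamma\|_2\ge c_1\|\Gamma\|_2$.*

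*Proof.* The abstract $q$-th derived subgroup of $H$ is dense in $H$. Given $\delta_1>0$, choose a $\delta_1/2$-net of $H$ consisting of products of $q$-fold iterated commutators. Replace their entries by nearby $t_j$. The new values lie in the $q$-th derived subgroup of $G$, hence in $H$. For small $\delta_0$ they form a $\delta_1$-net of $H$ by words of bounded length. We call these values *constants*. The required $\delta_1$ will depend only on $G$.

Since $G$ is irreducible and $H$ is normal and nontrivial, $H$ fixes no nonzero vector. Fix a decomposition of $\mathbb C^r$ into irreducible $H$-modules. One summand $V$, with projector $\Pi_V$, satisfies $\|\Gamma\Pi_V\|_2\ge\|\Gamma\|_2/\sqrt r$.

The image of $H$ in $U(V)$ has a nonabelian, topologically simple quotient $\Sigma$. Indeed, this image is either connected and semisimple, or has a nontrivial perfect component group. Let $\mathcal U\subset H$ be the preimage of a closed ball in $\Sigma$ of positive radius that avoids the identity.

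For $\lambda,\lambda'\in\mathcal U$, the conjugates of either element generate a dense subgroup of $\Sigma$. So do the commutators between these two subgroups. Hence there is a word $W(X,Y)$, with coefficients in $H$, such that

$$W(\lambda,\lambda')\in\mathrm{int}\,\mathcal U,\qquad W(1,Y)=W(X,1)=1.$$

It is a product of commutators, each between a product of conjugates of $X^{\pm1}$ and a product of conjugates of $Y^{\pm1}$. The last two identities thus hold for any coefficients. By compactness of $\mathcal U^2$, finitely many words suffice, and for small $\delta_1$ their coefficients can be replaced by constants.

We now construct, for each subformula $\phi$, a word for some $\lambda\in\mathcal U$ and a program for $\lambda^{\phi(x)}$.

- For a literal, use a constant in $\mathcal U$ and attach the test to all its letters.
- For negation, use $\lambda(\lambda^\phi)^{-1}$.
- For conjunction, use $W(\lambda^\phi,\lambda'^{\phi'})=W(\lambda,\lambda')^{\phi\phi'}$.

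Lengths grow by a bounded factor per level.

On $\mathcal U$, the quantity $\|(\lambda^{-1}-1)\Pi_V\|_2$ is bounded below. Schur's lemma gives

$$\int_H\big\|\Gamma h(\lambda^{-1}-1)h^{-1}\Pi_V\big\|_2^2\,dh=\frac{\|\Gamma\Pi_V\|_2^2\,\|(\lambda^{-1}-1)\Pi_V\|_2^2}{\dim V}.$$

Conjugating the final program by a constant close to a maximizing $h$ proves the separation. $\square$

Fix this $\delta_0$. Call a law $\nu$ on $G$ *rich* if there is $a\in G$ such that

$$\nu\{g:\|g-ah\|\le\delta_0\}\ge\kappa_0\qquad\text{for all }h\in H.$$

The constant $\kappa_0>0$ is chosen in the next proof.

**Lemma D2.** *Under $P$, the law of $X=g(v_2,v_1)g(v_1,v_0)$ given $(v_0,v_2)$ is rich with probability tending to one as $\ell\to\infty$.*

*Proof.* Let $\pi$ be an irreducible representation of $G$ of dimension at least two. We first show that

$$\mathbb E\big\|\mathbb E[\pi(X)\mid v_0,v_2]\big\|\longrightarrow0.\tag{D1}$$

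Expressions of this type are stable under small changes of $X$ in probability and of the law in total variation. They can only increase under further conditioning. By Eq. (B1) we may work under $\mu$, with the three blocks occupying $(-\ell,2\ell]$.

*Locality.* Approximate $z_0$ in $L^2$ by a frame $y$ depending on $\sigma_{(-L,0]}$. Normalizing both sides of $A_uz_0\approx A_uy$ gives

$$\mathbb E\Big|z_ng_{0,n}-\frac{A_uy}{|A_uy|}\Big|^2\le4\,\mathbb E|z_0-y|^2,$$

with the convention $0/0=0$. Approximating $z_n$ in the same way shows that $g_{0,n}$ is within $o_L(1)$ of a $G$-valued function of $\sigma_{(-L,n]}$, uniformly in $n$.

Fix $L\le n\le\ell$. By Eq. (B3), $X$ is close to $(h_{2\ell}^{-1}g_{n,2\ell})\,g_{0,n}\,h_0$. Also $h_0\approx z_0^\dagger x_{v_0}$ is close to a function of $v_0$, and $h_{2\ell}$ is close to a function of $v_2$. Thus $X$ is within $o_L(1)+o_\ell(1)$ of a product of $G$-valued functions

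$$f_3(\sigma_{(n-L,2\ell]})\;f_2(\sigma_{(-L,n]})\;f_1(v_0).$$

Put $b=\sigma_{(-L,0]}$ and $b'=\sigma_{(n-L,n]}$. Change the law by drawing $\sigma_{(0,n]}$ from $\mu(\cdot|b)$, and then $\sigma_{(n,2\ell]}$ from $\mu(\cdot|b')$. By Eq. (B1) this costs $O(\tau(L))$.

Now condition on $v_0$ and $\sigma_{(n-L,2\ell]}$. The factors $f_1,f_3$ are fixed, and the law of $f_2$ depends only on $b,b'$. The limit superior in Eq. (D1) is therefore at most

$$\sum_{b,b'}\big\|\mathbb E[\pi(g_{0,n})\mathbf 1_b\mathbf 1_{b'}]\big\|+o_L(1).\tag{D2}$$

*Decay.* The skew product defining $G$ is ergodic, so its eigenspaces are one dimensional. It commutes with right translations by $G$, so each eigenfunction transforms by a character. The functions $\mathbf 1_b(\sigma)\pi(a)_{ij}$ are thus orthogonal to all eigenfunctions. By the Koopman–von Neumann theorem, their correlations tend to zero along a set of $n$ of density one. Up to a factor $\dim\pi$, these correlations are the matrix elements in Eq. (D2). Choosing such an $n$ and then letting $L\to\infty$ proves Eq. (D1).

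*Richness.* Let $\chi\ge0$ be continuous, supported in the $\delta_0$-ball around the identity, and of Haar integral one. Approximate it uniformly to within $1/8$ by a finite sum of matrix coefficients. For the conditional law $\nu$ of $X$, set $k(a)=\int\chi(a^{-1}g)\,d\nu(g)$.

By Eq. (D1), with probability tending to one, $k$ is uniformly within $1/4$ of a combination of one-dimensional characters. These characters are trivial on $H$. Since $k$ has mean one, some $a$ has $k(a)\ge1$, and then $k(ah)\ge1/2$ for all $h\in H$. Take $\kappa_0=1/(2\|\chi\|_\infty)$. $\square$

## Appendix E. Theorem: Part (c)

**Lemma E.** *There is $c>0$ with the following property for large $J$. Let $w_1,\dots,w_J$ be independent and finitely valued, with labels $g_i(w_i)\in G$, and suppose at least $J/4$ labels have rich laws. Write $g_w=g_J\cdots g_1$. Suppose that*

$$|F|\le1,\qquad\gamma:=\|\mathbb E[F(w)g_w]\|_2\ge J^{-c}.$$

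*Then every formula $\varphi(x)$ of depth at most $c\log J$ is a threshold, with inverse-polynomial margin, of the real part of a linear combination of $\mathrm{poly}(J)$ values $F(w(x))$. The coefficients are bounded, and each $w_i(x)$ depends on at most one bit of $x$.*

*Proof.* Let $L$ be the length bound from Lemma D1. Let $\eta$ be a small constant, and put $\delta=\eta\gamma/L$.

*Step 1: Available edits.* Fix a $\delta_0$-net $h_0=1,h_1,\dots,h_k$ of $H$. Partition $G$ into $\delta^{-O(1)}$ cells of diameter $\delta$. For each rich index $i$, with center $a_i$, the pigeonhole principle gives events $E_{ij}$ for $w_i$ and points $a_{ij}\in G$ such that

$$\Pr(E_{ij})\ge p:=\kappa_0\delta^{O(1)},\qquad\|g_i-a_{ij}\|\le\delta\ \text{ on }E_{ij},\qquad\|a_{ij}-a_ih_j\|\le\delta_0.$$

Draw a reference word $w^0$ from the product law, and let $u_i=g_i(w_i^0)\cdots g_1(w^0_1)$. Attach to each rich $i$ the tuple

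$$t_{ij}=u_{i-1}^{-1}\,a_{i0}^{-1}a_{ij}\,u_{i-1},\qquad j=0,\dots,k.$$

It depends only on $w^0_{<i}$. Since $H$ is normal, it satisfies the hypothesis of Lemma D1. Define its *type* to be the list of cells containing its entries. There are $Q=\delta^{-O(1)}$ types.

*Step 2: Recurrence.* Choose a uniformly random rich index $i_0$. Call a rich index $i\ge i_0$ a *candidate* if it has the same type as $i_0$. Set

$$\epsilon=\frac{p\,\eta^2\gamma^2}{L},\qquad T=\Big\lceil\frac{8}{p\epsilon}\Big(L+\ln\frac1{\eta\gamma}\Big)\Big\rceil.$$

For every $w^0$, at most $QT$ choices of $i_0$ have fewer than $T$ candidates. This bad event has probability at most $4QT/J$. Since $QT\le(L/\gamma)^{O(1)}$, the probability is at most $\eta\gamma/2$ when $c$ is small.

Let $I=(i_0,w^0_{<i_0})$ and $\Gamma_I=\mathbb E[F(w^0)g_{w^0}|I]$. The mean of $\|\Gamma_I\|_2-\Pr(\mathrm{bad}|I)/\eta$ is at least $\gamma/2$. We may therefore fix $I$ with

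$$\|\Gamma_I\|_2\ge\gamma/2,\qquad\Pr(\mathrm{bad}|I)\le\eta\|\Gamma_I\|_2.$$

All probabilities below are conditional on $I$. Apply Lemma D1 to $\varphi$, $\Gamma_I$ and the now fixed tuple $(t_{i_0j})_j$.

*Step 3: Inserting the program.* For an instruction with letter $t_j$, call $E_{i0}$ the source and $E_{ij}$ the target. For $t_j^{-1}$, exchange them.

Scan the indices in increasing order. At each candidate, if instructions remain, toss a coin of bias $\epsilon$. If it shows heads and $w_i^0$ lies in the source of the next instruction, place that instruction at $i$. Draw $w_i'$ from the law of $w_i$ conditioned on the target, and set $w_i(x)=w'_i$ when the test holds on $x$. In all other cases set $w_i(x)=w_i^0$. None of the random choices depends on $x$.

Given the earlier choices, a candidate receives a pending instruction with probability at least $p\epsilon$. By a Chernoff bound, the whole program is placed except with probability $\Pr(\mathrm{bad}|I)+\eta\gamma$. If it is placed at $i_1<i_2<\cdots$, telescoping gives

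$$g_{w(x)}=u_J\prod_s\Big[u_{i_s-1}^{-1}\,g_{i_s}(w^0_{i_s})^{-1}g_{i_s}(w_{i_s}(x))\,u_{i_s-1}\Big],$$

with later factors on the left. A bracket equals one if its test fails, and is within $3\delta$ of its letter otherwise. Hence

$$\|g_{w(x)}-u_J\lambda^{\varphi(x)}\|\le3L\delta=3\eta\gamma.\tag{E1}$$

*Step 4: The law barely changes.* Fix $x$, and let $\nu_i$ be the law of $w_i$. Given all choices before $i$, let $\vartheta_i\le\epsilon$ be the probability of placing an instruction at $i$. The conditional law of $w_i(x)$ is either $\nu_i$ or

$$\nu_i+\vartheta_i\big[\nu_i(\cdot|\text{target})-\nu_i(\cdot|\text{source})\big].$$

Its $\chi^2$ divergence from $\nu_i$, and hence its relative entropy, is at most $2\vartheta_i^2/p\le2\epsilon\vartheta_i/p$. At most $L$ instructions are placed, so $\sum_i\mathbb E\vartheta_i\le L$.

By the chain rule and convexity, the relative entropy of $w(x)$ with respect to $w^0$ is at most $2\epsilon L/p=2\eta^2\gamma^2$. Pinsker's inequality bounds their total variation distance by $\eta\gamma$.

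*Step 5: Reading the output.* Steps 3 and 4 give, for every $x$,

$$\big\|\mathbb E[F(w(x))\,u_J]-\Gamma_I\lambda^{-\varphi(x)}\big\|_2\le C\eta\|\Gamma_I\|_2.$$

The two possible centers are at distance at least $c_1\|\Gamma_I\|_2$. For small $\eta$, a real linear functional therefore separates the two cases with margin $\Omega(\gamma)$.

Average over $\mathrm{poly}(J)$ independent repetitions. By Hoeffding's inequality and a union bound over $x$, one choice of all the randomness works for every input. Once it is fixed, the matrices $u_J$ are constants. $\square$

*Proof of (c).* Iterated addition, iterated multiplication and division are in $TC^0$ [20]. So is evaluation of $\tanh$ to polynomially many bits on a polynomially bounded interval, using the exponential series. The network amplifies rounding errors by at most $S^{O(D)}$. We may thus replace $f$, with negligible relative error, by a function with $\mathrm{poly}(S)$-bit values that is computed exactly by a threshold circuit of depth $O(D)$ and size $\mathrm{poly}(S)$.

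In Eq. (5), let $m=2J$ and $\zeta=(e,v_0,v_2,\dots,v_{2J})$. Given the even blocks, the odd blocks $w_i=v_{2i-1}$ are independent under $P$. Call their joint law $\nu_\zeta$, and give them the labels

$$g_i(w_i)=g(v_{2i},w_i)\,g(w_i,v_{2i-2}).$$

By Eq. (1) and Lemma B(4), the even blocks are negligibly far from independent. The indices $i=1,3,5,\dots$ involve disjoint pairs of even blocks. Lemma D2 and a Chernoff bound show that at least $J/4$ labels are rich, except with negligible probability. Discard the exceptional $\zeta$ from Eq. (5).

For the remaining $\zeta$ with $f(\zeta,\cdot)\neq0$, define on the support of $\nu_\zeta$

$$F_\zeta(w)=\frac{\overline{f(\zeta,w)}}{\|f(\zeta,\cdot)\|_2\sqrt{\nu_\zeta(w)}},\qquad\mathbb E|F_\zeta|^2\le1.$$

By Cauchy–Schwarz and the bound on $K$, the overlap is at most $\sqrt r\,\max_\zeta\|\mathbb E[F_\zeta g_w]\|_2$ plus a negligible term. Fix $\zeta$ with

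$$\gamma_0:=\|\mathbb E[F_\zeta g_w]\|_2\ge N^{-c}/(2\sqrt r).$$

Put $B=4\sqrt r/\gamma_0$ and $F=F_\zeta/\max(B,|F_\zeta|)$. Replacing $F_\zeta$ by $BF$ changes the correlation by at most $\sqrt r/B=\gamma_0/4$. Also set $F=0$ whenever some $w_i$ has conditional probability below $4^{-\ell}$. This event has probability at most $J2^{-\ell}$. We now have $|F|\le1$ and $\|\mathbb E[Fg_w]\|_2=\Omega(\gamma_0^2)$. Since $J=N/\mathrm{polylog}\,N$, Lemma E applies when $c$ is small.

For each of its queries, $\nu_\zeta(w(x))^{-1/2}$ is a product of numbers that each depend on at most one input bit. Unless $F$ was set to zero, these numbers lie in $[1,2^\ell]$. Thus $F(w(x))$ can be computed to inverse-polynomial accuracy from one copy of the circuit for $f$ and a $TC^0$ computation. The final sum and threshold add constant depth. $\square$

## Appendix F. The group of the rotated cluster state

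Expanding Eq. (4) gives

$$A^s=\mathsf HZ^{(1-s)/2}R_\theta/\sqrt2,\qquad\rho=\tfrac12.$$

The outcomes are independent and uniform, $r=2$, and we may take $z_n=1$. A random walk on a compact group gives an ergodic skew product when its steps generate a dense subgroup. Hence $G$ is the closed group generated by $U=\mathsf HR_\theta$ and $Z$.

If $\theta\in\frac\pi2\mathbb Z$, then modulo phases $G$ lies in the one-qubit Clifford group $S_4$, which is solvable.

Otherwise, consider the image of $G$ in $SO(3)$. It contains $UZU^{-1}=X$ and $XU^{-1}ZU\propto R_{2\theta}$, as well as $UR_{2\theta}U^{-1}=\mathsf HR_{2\theta}\mathsf H$. The last two are rotations of the same order, greater than two, about perpendicular axes.

Among proper closed subgroups of $SO(3)$, only the octahedral group contains such a pair, and then the order is four. In that case $\theta$ is an odd multiple of $\pi/4$ and the pair generates the Clifford group, which does not contain $U$. The image is therefore all of $SO(3)$, and $G$ is not solvable. $\square$
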